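# STOCHASTIC ONLINE REGRESSION WITH GENERAL FUNCTION CLASSES: ADDITIVE ERROR BOUNDS AND THE PRICE OF HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic online linear regression, the cumulative squared error is at most a dimension-free term plus the noise level times the dimension, up to a logarithm. We ask whether such a split holds for every function class. Let $D$ be the squared sequential Rademacher complexity divided by the horizon $T$, and let $H$ be the log-covering number. Under $\sigma$-sub-Gaussian noise we obtain error $O(D+\sigma^2H)$, with no further logarithmic factor. Earlier general bounds multiply $H$ by the squared range of the class. Under Gaussian noise we determine the minimax error of every class to within an additive $5D$. The split fails for heavier tails, already for sparse linear classes. Tails of order $\exp(-u^\beta)$ with $0<\beta<2$ cost an extra $\Theta\big((\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2}\big)$ in the worst case. A variance bound alone costs a factor $(\log T)^{1+o(1)}$ on $D$.

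## 1 INTRODUCTION

Many bandit algorithms are built on an online regression subroutine, and their regret is governed by its cumulative squared error. Such an algorithm benefits from low noise only if the subroutine does.

Zhao et al. (2022) proved a bound of this kind in their study of heteroscedastic bandits. Consider $d$-dimensional linear functions with features of norm at most $A$ and parameters of norm at most $B$. Suppose the noise has variance at most $\sigma^2$ and is $R$-sub-Gaussian. Their Theorem 6.5, specialized to the identity link, has the form

$$A^2B^2+R^2\log^2T+\sigma^2 d\log T. \tag{1.1}$$

The size of the signal is paid for once, and only the noise multiplies the dimension. The same paper treats general function classes, but obtains this split only for generalized linear ones. For a finite class bounded by $C$, the standard guarantee is $(C^2+\sigma^2)\log|\mathcal F|$, which stops improving once $\sigma<C$.

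*Is the additive form of (1.1) a consequence of linearity, or does it hold for every function class?*

The answer depends on the tails of the noise. We prove the following.

- **Gaussian noise.** For every class, the minimax error is $2\sigma^2$ times an information capacity, up to an additive $5D$. For any $N$ distinct linear functions with $A=B=1$, in any dimension, the long-run minimax error lies between $2\sigma^2\log N$ and $2\sigma^2\log N+5$.
- **Sub-Gaussian noise.** Every class admits error $O(D+\sigma^2H)$. For heteroscedastic noise, $\sigma^2H$ becomes the sum of the $H$ largest variance proxies.
- **Heavier tails.** The additive form fails. We find the worst-case rate for sub-Weibull tails up to constants, and the worst-case price of a bare variance bound up to a factor $(\log\log T)^2$.

Table 1: Cumulative squared error over $T$ rounds.

| Class | Reference | Noise | Error |
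|---|---|---|---|
| Linear | Cesa-Bianchi et al. (1996) | Variance | $O(A^2B^2+\sigma AB\sqrt T)$ |
| Linear | Zhao et al. (2022) | Variance, $R$-sub-Gaussian | (1.1) |
| Finite | Juditsky et al. (2008); Audibert (2009) | Light tails | $O((C^2+\sigma^2)\log\lvert\mathcal F\rvert)$ |
| General | Theorem 4.1 | Gaussian | $2\sigma^2\mathcal I_T+O(D)$ |
| General | Theorem 5.2 | Sub-Gaussian | $\Theta(D+\sigma^2H)$ |
| General | Corollary 6.3 | Tail exponent $\beta$ | $\Theta(D+\sigma^2H+(\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2})$ |
| General | Corollary 6.3 | Variance | $O(\sigma^2H+D\log T\log\log T)$ |

Here $\Theta$ refers to the worst class, in the parameter range of Theorem 6.4. Our algorithms are not computationally efficient in general.

**Notation.** We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and $\lesssim_\beta$ if $c$ may depend on $\beta$. The point of $[y-\rho,y+\rho]$ nearest to $x$ is $\mathrm{clip}(x;y\pm\rho)$. Logarithms are natural unless a base is shown, and $T\ge16$.

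## 2 RELATED WORK

**Stochastic online regression.** Ouhamma et al. (2021) and Zhao et al. (2022) removed the product of range and dimension from linear regression bounds. That product remains in the bounds for finite classes (Juditsky et al., 2008; Audibert, 2009; Moulin et al., 2025), sparse linear classes (Gerchinovitz, 2013) and nonparametric classes (Rakhlin & Sridharan, 2014).

**Realizable regression and optimistic rates.** Attias et al. (2023) characterize the error without noise, and Doron-Arad et al. (2026) bound it by an entropy integral. Optimistic rates (Srebro et al., 2010; Rakhlin & Sridharan, 2014) tolerate noise, at a cost proportional to $\sigma\sqrt T$. Our Lemma 3.3 is a tool of this kind. Its linear case is due to Cesa-Bianchi et al. (1996) and Hassibi et al. (1996), and we prove it by the Burkholder method of Foster et al. (2018).

**Information and estimation.** In continuous time, causal squared error is proportional to mutual information (Duncan, 1970), and No & Weissman (2014) give the minimax version. In discrete time, information only lies between the filtering and prediction errors (Guo et al., 2005). Theorem 4.1 bounds the gap between these errors uniformly in the noise level.

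**Other borrowed ideas.** The partition into variance levels comes from Zhao et al. (2022). The threshold in Algorithm 2 is modeled on sparse denoising (Donoho & Johnstone, 1994), and the truncation in Lemma D.2 on Catoni (2012). Lemma D.1 adapts the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015).

## 3 FILTER-AND-TRACK FRAMEWORK

### 3.1 Preliminaries

**Regression model.** Let $\mathcal F$ be a class of functions $\mathcal A\to[-C,C]$. We take $\mathcal A$ countable to avoid measurability questions. An unknown $f^*\in\mathcal F$ is fixed. In round $t$ the environment chooses $a_t\in\mathcal A$, possibly using $f^*$ and the past. The learner predicts $\hat r_t$ and then observes $r_t=\mu_t+\epsilon_t$, where $\mu_t=f^*(a_t)$.

Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything that precedes $\epsilon_t$, including $a_t$. We call quantities determined by this information *predictable*, and we assume $\mathbb E_t\epsilon_t=0$. The learner's error is

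$$\mathrm{Est}(T)=\sum_{t=1}^T(\hat r_t-\mu_t)^2 .$$

For the identity link, its expectation is twice the expected regression regret of Zhao et al. (2022).

**Definition 3.1** (Rakhlin et al., 2015). The sequential Rademacher complexity is $\mathfrak R_T=\sup_x\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^T\xi_if(x_i)$. Here the $\xi_i$ are independent uniform signs, and each $x_i\in\mathcal A$ is a function of $\xi_{1:i-1}$.

**Assumption 3.2.** We are given $D>0$ and an integer $H\ge1$ such that $\mathfrak R_T\le\sqrt{DT}$ and $\mathcal F$ has a sup-norm cover $\mathcal F_\alpha$ of radius $\alpha:=\sqrt{D/T}$ with $\log|\mathcal F_\alpha|\le H$.

This assumption is in force throughout. A finite class always admits $D=2C^2\log|\mathcal F|$, but $D$ can be far smaller. Every subclass of the linear class admits $D=A^2B^2$. One may take $H=O(d\log T)$ for all linear functions and $H=O(s\log(dT))$ for the $s$-sparse ones.

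### 3.2 The framework

**Existing approach.** Exponential weights uses one learning rate to handle both the noise and the spread of the candidate predictions. This forces a rate of order $1/(C^2+\sigma^2)$.

**Filtering and tracking.** We separate the two tasks. A *filter* estimates $\mu_t$ after seeing $r_t$, so it can use the label to locate $\mu_t$ within the range. A *tracker* turns these late estimates into predictions.

The tracker's state is a finitely supported function $\nu:\mathcal A\to\alpha\mathbb Z$. Write $\nu(f)=\sum_a\nu(a)f(a)$ and let $\mathbf 1_a$ be the indicator of $a$. Define

$$U(\nu)=\sup_{x,\tau}\mathbb E\Big[\sup_{f\in\mathcal F}\Big(\nu(f)+\alpha\sum_{i\le\tau}\xi_if(x_i)\Big)-\alpha^2\tau\Big],\qquad b(\nu,a)=\frac{U(\nu+\alpha\mathbf 1_a)-U(\nu-\alpha\mathbf 1_a)}{2\alpha}.$$

The supremum is over infinite sequences $x$ as in Definition 3.1 and bounded stopping times $\tau\ge0$.

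**Algorithm 1** Filter and track

1. Set $\nu=0$. For $t=1,\dots,T$, do steps 2–4.
2. Observe $a_t$ and predict $\hat r_t=b(\nu,a_t)$.
3. Observe $r_t$ and obtain an estimate $z_t$ of $\mu_t$ from a filter.
4. Let $\lambda_t$ be a multiple of $\alpha$ nearest to $(z_t-\hat r_t)/2$. Add $\lambda_t\mathbf 1_{a_t}$ to $\nu$.

**Lemma 3.3** (Tracking). Let $n\le T$, $f\in\mathcal F$ and $a_{1:n}\in\mathcal A^n$.

(i) For any $\lambda_1,\dots,\lambda_n\in\alpha\mathbb Z$, put $b_t=b(\sum_{s<t}\lambda_s\mathbf 1_{a_s},a_t)$. Then $\sum_{t\le n}[\lambda_t(f(a_t)-b_t)-\lambda_t^2]\le D$.

(ii) For any $z_1,\dots,z_n\in\mathbb R$, Algorithm 1 satisfies

$$\sum_{t\le n}(\hat r_t-f(a_t))^2\le6D+2\sum_{t\le n}(z_t-f(a_t))^2 .$$

It therefore suffices to construct good filters.

## 4 WARMUP: GAUSSIAN NOISE

In this section the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. An *instance* is a function $f^*$ together with a measurable rule that chooses $a_t$ from $r_{1:t-1}$. Let $V_T$ be the infimum over learners of the supremum over instances of $\mathbb E\,\mathrm{Est}(T)$. Define the capacity

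$$\mathcal I_T=\sup\sum_{t=1}^TI(f^*;r_t\mid a_{1:t},r_{1:t-1}),$$

where the supremum is over finitely supported priors on instances.

**Theorem 4.1** (Minimax error under Gaussian noise). For every class with $\mathfrak R_T\le\sqrt{DT}$ and every $\sigma>0$,

$$2\sigma^2\mathcal I_T\le V_T\le2\sigma^2\mathcal I_T+5D .$$

**Corollary 4.2.** If $\mathcal F$ is finite and $\mathfrak R_T\le\sqrt{DT}$ for all $T$, then

$$2\sigma^2\log|\mathcal F|\le\sup_TV_T\le2\sigma^2\log|\mathcal F|+5D .$$

**Remark 4.3.** One cannot replace $D$ by the minimax error at zero noise. Take all $2^n$ binary functions on $n$ points and add a different tiny constant to each. One exact label identifies $f^*$, so the noise-free error is $O(1)$. Now let $\sigma^2=1/n$, so that $\sigma^2\log|\mathcal F|=O(1)$. The noise hides small enough constants, and one pass over the points forces error $\Omega(n)$.

## 5 GENERAL RESULTS FOR SUB-GAUSSIAN NOISE

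**Assumption 5.1.** There are predictable $\sigma_t\ge0$ with $\mathbb E_te^{\lambda\epsilon_t}\le e^{\lambda^2\sigma_t^2/2}$ for all real $\lambda$.

The noise law is otherwise unknown and may depend on $f^*$. The information identity behind Theorem 4.1 is no longer available, so we construct a filter explicitly.

### 5.1 A filter with a self-tuned threshold

The filter keeps its own estimate unless the label is far from it. A fixed threshold of order $\sigma\sqrt{\log T}$ would lose a logarithm. We instead set the threshold from the current disagreement among the candidate functions.

**Algorithm 2** Threshold filter with parameter $\sigma$, in round $t$

1. For $g\in\mathcal F_\alpha$, let $p_t(g)\propto\exp\big(-\sum_s(g(a_s)-r_s)^2/(4\sigma^2)\big)$. The sum is over the earlier rounds given to this filter.
2. Let $\Phi_t(u)=-\log\sum_gp_t(g)\exp\big(-(g(a_t)-u)^2/(8\sigma^2)\big)$. Let $m_t$ be its smallest minimizer and $v_t=\Phi_t(m_t)$.
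3. Let $\ell_t=\max\{1,\log(1/v_t)\}\in[1,\infty]$ and $\rho_t=\sigma\sqrt{2\ell_t}$.
4. Return $z_t=\mathrm{clip}(m_t;r_t\pm\rho_t)$.

### 5.2 Error bounds

**Theorem 5.2** (Additive bound for every class). Suppose Assumption 5.1 holds.

(a) If $\sigma_t\le\sigma$ for a known $\sigma$, then Algorithm 1 with Algorithm 2 satisfies, with probability at least $1-\delta$,

$$\mathrm{Est}(T)\lesssim D+\sigma^2H+\sigma^2\log(1/\delta).$$

(b) Suppose instead that $\sigma_t$ is revealed together with $r_t$. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the sorted values, padded with zeros. Algorithm 1 with a multi-level version of Algorithm 2 satisfies

$$\mathbb E\,\mathrm{Est}(T)\lesssim D+\mathbb E\sum_{k=1}^H\sigma_{(k)}^2 .$$

**Remark 5.3.** Part (a) recovers both $A^2B^2+\sigma^2d\log T$ for linear classes and $(C^2+\sigma^2)\log|\mathcal F|$ for finite classes. For $s$-sparse linear classes it gives $A^2B^2+\sigma^2s\log(dT)$. With $A=B=1$, $\sigma^2=1/s$ and $d=T=s^3$, this is $O(\log s)$, whereas each earlier bound in Table 1 is at least of order $s$.

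**Corollary 5.4** (Contextual bandits). Suppose the learner itself picks $a_t$ from a revealed set $\mathcal D_t$ of at most $K$ actions, and $\sigma_t\le\sigma$ for a known $\sigma$. Then some algorithm has

$$\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal D_t}f^*(a)-f^*(a_t)\Big]\lesssim\sqrt{KTD}+\sigma\sqrt{KTH}.$$

**Remark 5.5.** For finite classes and rewards in $[0,1]$, this refines the $\sqrt{KT\log|\mathcal F|}$ bound of Foster & Rakhlin (2020). Unlike the variance-dependent bounds of Jia et al. (2024), it does not involve the eluder dimension.

## 6 BOUNDS FOR HEAVIER TAILS

### 6.1 Upper bounds

**Assumption 6.1.** For known $\sigma$ and $\psi_j\ge j\log4$, we have $\mathbb E_t\epsilon_t^2\le\sigma^2$ and $\mathbb P_t(|\epsilon_t|>2^j\sigma)\le e^{-\psi_j}$ for all integers $j\ge2$.

By Chebyshev's inequality, the variance bound alone gives $\psi_j=j\log4$. We say the noise has *tail exponent* $\beta$ if, in addition to the variance bound, $\mathbb P_t(|\epsilon_t|>u\sigma)\le\exp(-u^\beta)$ for all $u\ge4$.

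**Theorem 6.2** (Tail-dependent bound). Under Assumption 6.1, Algorithm 1 with the filter of Appendix D satisfies

$$\mathbb E\,\mathrm{Est}(T)\lesssim D+\sigma^2H+\sum_{2\le j\le\log_2T}\frac{\min\{4^j\sigma^2H,\ D\log T\}}{\psi_j}.$$

**Corollary 6.3.** With tail exponent $\beta\in(0,2)$,

$$\mathbb E\,\mathrm{Est}(T)\lesssim_\beta D+\sigma^2H+(\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2}.$$

With a variance bound alone, $\mathbb E\,\mathrm{Est}(T)\lesssim\sigma^2H+D\log T\log\log T$.

Thus two moments already suffice to remove the product $C^2H$.

### 6.2 Lower bounds

**Theorem 6.4** (Lower bound). Let $T\ge64$, $\log T\le H\le T^{1/3}$ and $0<\sigma^2H\le D\log T$. There is a class of sparse linear functions satisfying Assumption 3.2 on which every learner's worst-case expected error is at least:

(a) $c_\beta\big(D+\sigma^2H+(\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2}\big)$ under noise with tail exponent $\beta\in(0,2]$, where for $\beta=2$ the noise is also $\sigma$-sub-Gaussian;

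(b) $c\,D\log T\big/\log\big(eD\log T/(\sigma^2H)\big)$ under a variance bound alone.

Here $c,c_\beta>0$. In both cases the noise is bounded by $\sqrt{2D\log T/H}$.

**Remark 6.5.** Take $\sigma^2H=D$. The worst-case error is then of order $D$ under sub-Gaussian noise and $D(\log T)^{1-\beta/2}$ under tail exponent $\beta<2$. Under a variance bound, its order lies between $D\log T/\log\log T$ and $D\log T\log\log T$.

**Remark 6.6.** If also $H\ge2\log^3T$, the noise in (b) is $R$-sub-Gaussian with $R^2\log^2T\le D$. So (1.1) becomes false if $d\log T$ is replaced by the entropy of a subclass. Linearity is not needed for the additive form, but the use of the variance in (1.1) does not extend to all classes.

## 7 CONCLUSION AND FUTURE WORK

Under sub-Gaussian noise, the entropy of any function class needs to be paid for only at the noise level, and the remaining cost is at most of order $\mathfrak R_T^2/T$. Heavier tails increase that remaining cost by a power of $\log T$, which we have determined. We have not closed the $(\log\log T)^2$ gap under a variance bound. Our filters also use the noise scale, and we leave adaptation to an unknown scale open.

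## A PROOFS FROM SECTION 3

*Proof of Lemma 3.3.* **Step 1: $U(0)\le D$.** Fix $x$ and $\tau$, and split time into blocks of length $T$:

$$\sup_f\sum_{i\le\tau}\xi_if(x_i)\le\sum_{j\ge0}\ \sup_f\sum_{jT<i\le\min\{\tau,(j+1)T\}}\xi_if(x_i).$$

The $j$-th term vanishes unless $\tau>jT$. The process $n\mapsto\sup_f\sum_{jT<i\le n}\xi_if(x_i)$ is a submartingale. By optional stopping, the $j$-th term has conditional mean at most $\mathfrak R_T\le\alpha T$ given $\xi_{1:jT}$. The left side therefore has mean at most $\alpha T\,\mathbb E\lceil\tau/T\rceil\le\alpha(T+\mathbb E\tau)$. Hence $U(0)\le\alpha^2T=D$.

Taking $\tau=0$ gives $U(\nu)\ge\sup_f\nu(f)$. Also $U(\nu)\le\sup_f\nu(f)+U(0)$, so $U$ is finite.

**Step 2: concavity.** Consider strategies that take one step at $a$ and then continue near-optimally. They show that

$$U(\nu)\ge\tfrac12U(\nu+\alpha\mathbf 1_a)+\tfrac12U(\nu-\alpha\mathbf 1_a)-\alpha^2 .$$

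Thus $\lambda\mapsto U(\nu+\lambda\mathbf 1_a)-\lambda^2$ is concave on $\alpha\mathbb Z$. Its central difference quotient at $0$ is $b(\nu,a)$, so

$$U(\nu+\lambda\mathbf 1_a)\le U(\nu)+\lambda b(\nu,a)+\lambda^2\qquad(\lambda\in\alpha\mathbb Z).$$

Telescoping gives $\sum_t\lambda_tf(a_t)\le U(\sum_t\lambda_t\mathbf 1_{a_t})\le D+\sum_t(\lambda_tb_t+\lambda_t^2)$, which is (i).

**Step 3.** Put $z_t'=\hat r_t+2\lambda_t$. Then $|z_t'-z_t|\le\alpha$ and

$$4\big[\lambda_t(f(a_t)-\hat r_t)-\lambda_t^2\big]=(\hat r_t-f(a_t))^2-(z_t'-f(a_t))^2 .$$

Part (ii) follows from (i), the inequality $(z_t'-f(a_t))^2\le2\alpha^2+2(z_t-f(a_t))^2$, and $n\alpha^2\le D$. □

Define $f_0(a)=b(0,a)$. Part (ii) with $n=1$ and $z_1=f(a)$ gives

$$|f(a)-f_0(a)|\le3\sqrt D\qquad\text{for all }f\in\mathcal F,\ a\in\mathcal A. \tag{A.1}$$

## B PROOFS FROM SECTION 4

*Proof of Theorem 4.1.* **Step 1: reduction to priors.** We use the minimax theorem of Fan (1953). It allows minimum and supremum to be exchanged when the payoff is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable.

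We may assume the learner is deterministic with predictions in $[-C,C]$. Under every instance $r_{1:t-1}$ has a Lebesgue density. A learner is therefore a family, indexed by $t$ and $a_{1:t}$, of elements $g$ of the radius-$C$ ball of $L^\infty(\mathbb R^{t-1})$. The set of such families is convex, and compact in the product weak-* topology.

The risk under an instance is a countable sum of nonnegative terms $\int(g-c)^2w$, with $c$ constant and $0\le w\in L^1$. Each term equals $\sup_{\phi\in L^\infty}\int(2\phi(g-c)-\phi^2)w$, so the risk is convex and lower semicontinuous. It is affine in the prior. Hence $V_T$ is the supremum of the Bayes risks.

**Step 2: information.** Fix a prior and let $\mathcal H_t=(a_{1:t},r_{1:t-1})$. Put

$$\hat\mu_t=\mathbb E[\mu_t\mid\mathcal H_t],\qquad\tilde\mu_t=\mathbb E[\mu_t\mid\mathcal H_t,r_t],\qquad d_t=\tilde\mu_t-\hat\mu_t .$$

The Bayes risk is $P=\sum_t\mathbb E(\hat\mu_t-\mu_t)^2$. With $Q=\sum_t\mathbb E(\tilde\mu_t-\mu_t)^2$, orthogonality gives $P=Q+\sum_t\mathbb Ed_t^2$.

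For square-integrable $X$ and an independent standard normal $Z$, Guo et al. (2005) prove

$$I(X;X+\sigma Z)=\tfrac12\int_0^{1/\sigma^2}\mathbb E\,\mathrm{Var}(X\mid\sqrt sX+Z)\,ds,$$

and the integrand is nonincreasing in $s$. Apply this to $\mu_t$ conditionally on $\mathcal H_t$. Since $I(f^*;r_t\mid\mathcal H_t)=I(\mu_t;r_t\mid\mathcal H_t)$, we get

$$Q\le2\sigma^2\sum_tI(f^*;r_t\mid\mathcal H_t)\le P .$$

**Step 3: $P-Q\le5D$.** Round $d_t/2$ to a neighboring point $\lambda_t\in\alpha\mathbb Z$, without bias and using independent randomness. Then $\mathbb E\lambda_t^2\le(\mathbb Ed_t^2+\alpha^2)/4$.

The number $b_t$ in Lemma 3.3(i) depends only on $\mathcal H_t$ and the earlier rounding randomness, so $\mathbb E[d_tb_t]=0$. Also $\mathbb E[d_t\mu_t]=\mathbb E[d_t\tilde\mu_t]=\mathbb Ed_t^2$. Taking expectations in Lemma 3.3(i) with $f=f^*$ gives

$$\tfrac12\sum_t\mathbb Ed_t^2-\tfrac14\sum_t\mathbb Ed_t^2-\tfrac14T\alpha^2\le D .$$

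Thus $\sum_t\mathbb Ed_t^2\le5D$. Taking the supremum over priors finishes the proof. □

*Proof of Corollary 4.2.* The chain rule gives $\mathcal I_T\le\log|\mathcal F|$. Conversely, take $f^*$ uniform and cycle through finitely many points that separate $\mathcal F$. Sample means identify $f^*$ with probability tending to one, so $\mathcal I_T\to\log|\mathcal F|$ by Fano's inequality. □

## C PROOFS FROM SECTION 5

**Lemma C.1.** In Algorithm 2, $\Phi_t(u)\ge\frac14\min\{(u-m_t)^2/(32\sigma^2),\ \ell_t\}$ for every real $u$.

*Proof.* Drop the index $t$. Put $s=(u-m)^2/(32\sigma^2)$ and $k=\min\{s,\ell\}$. Every real number is at distance at least $|u-m|/2$ from one of $u$ and $m$. Hence

$$e^{-\Phi(u)}+e^{-v}\le1+e^{-s}.$$

Suppose $k\le2$. Since $\Phi(u)\ge v$, we have $e^{-\Phi(u)}\le(1+e^{-k})/2\le e^{-k/4}$. The last inequality holds at $k=0$ and $k=2$, and in between by convexity of $\log(1+e^{-k})$.

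If $k>2$, then $v=e^{-\ell}$, so $e^{-\Phi(u)}\le v+e^{-s}\le2e^{-k}\le e^{-k/4}$. □

**Lemma C.2.** Run Algorithm 2 on a set $\Psi$ of rounds whose membership is predictable and on which $\sigma_t\le\sigma$. There are random variables $X_1,X_2,X_3$ with $\mathbb Ee^{X_i}\le1$ such that

$$\sum_{t\in\Psi}(z_t-\mu_t)^2\le272\big(\sigma^2H\,\mathbb 1\{\Psi\ne\emptyset\}+\alpha^2|\Psi|\big)+272\sigma^2(X_1+X_2)+8\sigma^2X_3 .$$

*Proof.* Sums over $t$ run over $\Psi$. Let $\Gamma=\sum_t\Phi_t(\mu_t)$ and $\Delta_t(g)=g(a_t)-\mu_t$.

**Step 1: bounding $\Gamma$.** Define

$$W=\frac1{|\mathcal F_\alpha|}\sum_g\exp\Big(\sum_t\frac{2\epsilon_t\Delta_t(g)-\Delta_t(g)^2}{4\sigma^2}\Big).$$

Round $t$ multiplies this average by $\sum_gp_t(g)\exp\big((2\epsilon_t\Delta_t(g)-\Delta_t(g)^2)/(4\sigma^2)\big)$. By sub-Gaussianity, this factor has conditional mean at most $e^{-\Phi_t(\mu_t)}$. So $X_1=\log W+\Gamma$ satisfies $\mathbb Ee^{X_1}\le1$.

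Let $g^*\in\mathcal F_\alpha$ be within $\alpha$ of $f^*$, and put

$$X_2=\sum_t\Big[\frac{\Delta_t(g^*)^2-2\epsilon_t\Delta_t(g^*)}{4\sigma^2}-\frac{\alpha^2}{\sigma^2}\Big].$$

Sub-Gaussianity again gives $\mathbb Ee^{X_2}\le1$. If $\Psi$ is empty then $W=1$. Otherwise we bound $W$ below by the term of $g^*$. In both cases,

$$\Gamma\le H\,\mathbb 1\{\Psi\neq\emptyset\}+\alpha^2|\Psi|/\sigma^2+X_1+X_2. \tag{C.1}$$

**Step 2: the error in one round.** Let $Y_t=\max\{|\epsilon_t|-\rho_t,0\}$. Shifting the interval $[r_t-\rho_t,r_t+\rho_t]$ by $Y_t$ makes it contain $\mu_t$, and moves $z_t$ by at most $Y_t$. Therefore $|z_t-\mu_t|\le\min\{|m_t-\mu_t|,2\rho_t\}+Y_t$. By Lemma C.1,

$$(z_t-\mu_t)^2\le256\sigma^2\Phi_t(\mu_t)+2Y_t^2. \tag{C.2}$$

**Step 3: the overshoots.** For $y\ge0$ we have $\mathbb P_t(Y_t>y)\le2e^{-\ell_t}e^{-y^2/(2\sigma^2)}$. Also $e^{-\ell_t}\le v_t\le\Phi_t(\mu_t)$. Hence

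$$\mathbb E_te^{Y_t^2/(4\sigma^2)}\le1+2e^{-\ell_t}\int_0^\infty e^we^{-2w}\,dw\le e^{2\Phi_t(\mu_t)}.$$

So $X_3=\sum_tY_t^2/(4\sigma^2)-2\Gamma$ satisfies $\mathbb Ee^{X_3}\le1$. Summing (C.2) bounds the total error by $272\sigma^2\Gamma+8\sigma^2X_3$. Now apply (C.1). □

*Proof of Theorem 5.2.* (a) Let $\Psi$ contain all rounds. By Markov's inequality, with probability at least $1-\delta$ all three $X_i$ are at most $\log(3/\delta)$. Combine Lemma C.2 with Lemma 3.3(ii).

(b) Return $z_t=r_t$ if $\sigma_t=0$. Otherwise assign round $t$ to the level $l\in\mathbb Z$ with $2^{l-1}<\sigma_t\le2^l$. On the first $H$ rounds of a level, return $z_t=r_t$. Give its later rounds to a separate copy of Algorithm 2 with parameter $2^l$. All levels feed the same tracker.

Let $n_l$ be the size of level $l$. Since $\mathbb EX_i\le0$, Lemma C.2 bounds the expected filtering error on this level by

$$273\cdot4^l\,\mathbb E\min\{n_l,H\}+272\alpha^2\,\mathbb En_l .$$

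The second terms sum to at most $272D$. If $n_l\ge k$, then $2^{l-1}<\sigma_{(k)}$. Therefore

$$\sum_l4^l\min\{n_l,H\}=\sum_{k=1}^H\ \sum_{l:\,n_l\ge k}4^l\le\frac{16}3\sum_{k=1}^H\sigma_{(k)}^2 .$$

Lemma 3.3(ii) completes the proof. □

*Proof of Corollary 5.4.* Given $\eta>0$ and predictions $b(a)$ for at most $K$ actions, Foster & Rakhlin (2020) construct a distribution $p$ such that, for every $f$,

$$\max_af(a)-\mathbb E_{a\sim p}f(a)\le2K/\eta+(\eta/4)\,\mathbb E_{a\sim p}(b(a)-f(a))^2 .$$

Their statement for values in $[0,1]$ extends to $[-C,C]$ by rescaling, and $|b(\nu,a)|\le C$ by the definition of $U$. Draw $a_t$ in this way from the predictions $b(\nu,\cdot)$. The expected regret is at most $2KT/\eta+(\eta/4)\,\mathbb E\,\mathrm{Est}(T)$. Lemmas C.2 and 3.3 give $\mathbb E\,\mathrm{Est}(T)\lesssim D+\sigma^2H$, and we optimize $\eta$. □

## D PROOFS FROM SECTION 6

An *expert* $e$ outputs in round $t$ a number $u_t(e)$ that depends only on $a_{1:t}$. A finite set $\mathcal E$ of experts is a *causal $\gamma$-cover* if, for each $f\in\mathcal F$, there are functions $u_t^*=u_t^*(a_{1:t})$ such that for every sequence $a_{1:T}$:

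- $|u_t^*-f(a_t)|\le\gamma$ for all $t$;
- some $e\in\mathcal E$ has $u_t(e)=u_t^*$ for all $t$.

This expert may depend on the whole sequence, but $u_t^*$ is predictable.

**Lemma D.1.** For $\alpha\le\gamma\le\sqrt D$, there is a causal $\gamma$-cover with $\log|\mathcal E|\le\min\{H,\ 60D\log T/\gamma^2\}$.

*Proof.* The cover $\mathcal F_\alpha$ gives the first bound. For the second, specify an expert by a set $I$ of at most $12D/\gamma^2$ rounds and integers $i_t$, $t\in I$, with $|i_t|\le\lceil3\sqrt D/\gamma\rceil$. The expert runs a private tracker. For $t\notin I$ it outputs the tracker's prediction and does not update. For $t\in I$ it outputs $z_t=f_0(a_t)+i_t\gamma$ and updates the tracker with $z_t$. There are at most $(10T^{3/2})^{12D/\gamma^2}\le T^{60D/\gamma^2}$ experts.

Given $f$, put $t$ in $I$ exactly when the tracker's prediction differs from $f(a_t)$ by more than $\gamma$. In that case choose $i_t$ so that $|z_t-f(a_t)|\le\gamma/2$, which (A.1) permits. These choices depend only on $a_{1:t}$. Lemma 3.3(ii) gives $|I|\gamma^2\le6D+|I|\gamma^2/2$, so $|I|\le12D/\gamma^2$. □

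**Lemma D.2** (Pairwise comparisons). Suppose $\mathbb E_t\epsilon_t^2\le\sigma^2$, and let $\mathcal E$ be a causal $\gamma$-cover with $\log|\mathcal E|\le L$. The learner can compute predictable numbers $m_t$ with

$$\mathbb E\sum_t\mathbb 1\{|m_t-\mu_t|>5\gamma\}\min\{1,(m_t-\mu_t)^2/\sigma^2\}\le400L .$$

*Proof.* For real $u,u'$ with $\Delta=u-u'$, define

$$X_t(u,u')=\mathbb 1\{|\Delta|>4\gamma\}\,\frac{\Delta\,\big(r_t-(u+u')/2\big)}{8(\sigma^2+\Delta^2)},\qquad S_t(u,u')=\mathrm{clip}\big(X_t(u,u');0\pm\tfrac12\big).$$

Start from the uniform distribution $p_1$ on $\mathcal E$ and set

$$M_t(u)=1+\sum_ep_t(e)S_t(u,u_t(e)),\qquad p_{t+1}(e)=p_t(e)M_t(u_t(e)).$$

Because $S_t$ is antisymmetric, every $p_t$ is a probability vector. Let $m_t$ be a median of $u_t(e)$ under $p_t$. Let $u_t^*$ correspond to $f^*$. Since $p_{T+1}\le1$, we have $\sum_t\log M_t(u_t^*)\le L$ on every sample path.

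Take $u=u_t^*$ and $|\Delta|>4\gamma$, and write $h=\Delta^2/(\sigma^2+\Delta^2)$. We have $r_t-(u+u')/2=\epsilon_t+\Delta/2+(\mu_t-u_t^*)$ with $|\mu_t-u_t^*|\le|\Delta|/4$. Hence $\mathbb E_tX_t\ge h/32$ and $\mathbb E_tX_t^2\le h/64$.

For every real $x$, $\log(1+\mathrm{clip}(x;0\pm\frac12))\ge x-x^2$. Together with concavity of the logarithm, this gives

$$\mathbb E_t\log M_t(u_t^*)\ge\sum_ep_t(e)\,\phi(|u_t^*-u_t(e)|),\qquad\phi(x)=\tfrac1{128}\mathbb 1\{x>4\gamma\}\min\{1,x^2/\sigma^2\}.$$

At least half of the weight lies at distance $|m_t-u_t^*|$ or more from $u_t^*$, and $\phi$ is nondecreasing. So $\mathbb E\sum_t\phi(|m_t-u_t^*|)\le2L$. Finally, $|m_t-\mu_t|>5\gamma$ implies $|m_t-u_t^*|>\frac45|m_t-\mu_t|>4\gamma$, and $256\cdot\frac{25}{16}=400$. □

The next lemma uses the current label to gain a factor $\psi$.

**Lemma D.3** (Filter at one scale). In the setting of Lemma D.2, suppose also that $\gamma\ge\sigma$ and $\mathbb P_t(|\epsilon_t|>\gamma)\le q:=e^{-\psi}\le1/16$. Then there is a filter with

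$$\mathbb E\,\#\{t:|z_t-\mu_t|>9\gamma\}\lesssim L/\psi .$$

*Proof.* Let $m_t$ be as in Lemma D.2 and put $\Lambda=q^{-1/2}$. Call an expert *far* in round $t$ if $|u_t(e)-m_t|>8\gamma$. Say there is an *alarm* if $|r_t-m_t|>6\gamma$.

Maintain a second set of weights, initially uniform, with total $W_t$ at the start of round $t$. Let $v_t$ be the fraction of this weight on far experts. The round is *confident* if $v_t\le1/\Lambda$. Return $z_t=m_t$ in confident rounds and $z_t=r_t$ otherwise.

Then multiply the weight of each far expert by $1/2$ if there is no alarm, and by $\Lambda$ if there is an alarm in a confident round. Make no other changes. In all cases $W_{t+1}\le2W_t$.

Let $Y_t$ be the logarithm of the multiplier for the value $u_t^*$, minus $\log(W_{t+1}/W_t)$. Normalized weights are at most one, so $\sum_tY_t\le L$.

Call a round *good* if $|m_t-\mu_t|\le5\gamma$. Let $N$ count the other rounds, so $\mathbb EN\le400L$ by Lemma D.2. Let $N'$ count the confident rounds with $|m_t-\mu_t|>9\gamma$. All these conditions are predictable.

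- In a good round, $u_t^*$ is not far and an alarm has probability at most $q$. Using $-\log x\ge1-x$, we get $\mathbb E_tY_t\ge v_t\big((1-q)/2-q\Lambda\big)\ge v_t/5$.
- In every round, $Y_t\ge-2\log2\ge-2$.
- In a round counted by $N'$, $u_t^*$ is far and an alarm has probability at least $15/16$. So $\mathbb E_tY_t\ge\psi/3-2$.

Summing over rounds gives

$$\tfrac15\,\mathbb E\sum_{t\text{ good}}v_t+\tfrac\psi3\,\mathbb EN'\le L+2\,\mathbb EN\le801L .$$

Thus $\mathbb EN'\lesssim L/\psi$, which accounts for the errors in confident rounds. The expected number of other rounds is at most $\Lambda\,\mathbb E\sum_{t\text{ good}}v_t+\mathbb EN\lesssim\Lambda L$. Each produces an error with conditional probability at most $q$, and $q\Lambda=e^{-\psi/2}\le1/\psi$. □

*Proof of Theorem 6.2.* If $\sigma\le\alpha$, the filter $z_t=r_t$ has expected total error at most $D$, and we are done. So assume $\sigma>\alpha$. Put $\gamma_j=2^j\sigma$ and $J=\max\{1,\lfloor\log_2(\sqrt D/\sigma)\rfloor\}\le\log_2T$. We run the following estimates in parallel.

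- Let $z_t^1$ be the output of Lemma D.2 for the cover $\mathcal F_\alpha$. Then $\mathbb E\sum_t\min\{\sigma^2,(z_t^1-\mu_t)^2\}\le400\sigma^2H+25D$.
- For $2\le j\le J$, let $z_t^j$ be the output of Lemma D.3 for the causal $\gamma_j$-cover of Lemma D.1.
- Let $z_t^{J+1}=f_0(a_t)$. By (A.1), $|z_t^{J+1}-\mu_t|\le9\gamma_{J+1}$.

Set $y_t^{J+1}=z_t^{J+1}$ and $y_t^j=\mathrm{clip}(z_t^j;y_t^{j+1}\pm9\gamma_{j+1})$ for $j=J,\dots,1$. The filter returns $z_t=y_t^1$.

Say that scale $j\ge2$ *fails* in round $t$ if $|z_t^j-\mu_t|>9\gamma_j$. Clipping to an interval that contains $\mu_t$ cannot increase the distance to $\mu_t$. By downward induction, for $i\ge2$ we have $|y_t^i-\mu_t|\le9\gamma_i$ whenever no scale $j\ge i$ fails.

If $j$ is the largest failing scale, it follows that $|z_t-\mu_t|\le9\gamma_{j+1}+\sum_{i=1}^j9\gamma_{i+1}\le54\gamma_j$. If no scale fails, then $|z_t-\mu_t|\le\min\{|z_t^1-\mu_t|,72\sigma\}$. Hence

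$$\mathbb E\sum_t(z_t-\mu_t)^2\lesssim D+\sigma^2H+\sum_{j=2}^J\frac{\gamma_j^2\min\{H,\ D\log T/\gamma_j^2\}}{\psi_j}.$$

Now apply Lemma 3.3(ii). □

*Proof of Corollary 6.3.* With tail exponent $\beta$, take $\psi_j=\max\{2^{j\beta},j\log4\}$. The numbers $2^{-j\beta}\min\{4^j\sigma^2H,D\log T\}$ decay geometrically on both sides of the point where $4^j\sigma^2H=D\log T$. Their value at that point is $(\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2}$. With a variance bound alone, use $\sum_{j\le\log_2T}1/j\lesssim\log\log T$. □

*Proof of Theorem 6.4.* **Step 1: the class.** Put $n=\lfloor T^{1/3}\rfloor$, $k=\lfloor H/\log T\rfloor$ and $\gamma=\sqrt{D/k}$. Let $\mathcal A$ be the standard basis of $\mathbb R^{kn}$, divided into $k$ blocks of $n$ points. A function in $\mathcal F$ equals $\gamma$ at one *marked* point in each block and is zero elsewhere.

These are $k$-sparse linear functions with parameter norm $\sqrt D$. So $\mathfrak R_T\le\sqrt{DT}$, and $\log|\mathcal F|=k\log n\le H$. Draw $f^*$ uniformly from $\mathcal F$.

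**Step 2: the noise.** Let $x=D\log T/(\sigma^2H)\ge1$ and $u=\gamma/\sigma$, so that $x\le u^2\le2x$. Put $q=\frac12\min\{u^{-2},\exp(-u^\beta)\}$, with $\beta=0$ for part (b). At marked points there is no noise. At other points the noise equals $\gamma$ or $-\gamma$ with probability $q$ each, and is zero otherwise.

The noise is bounded by $\gamma\le\sqrt{2D\log T/H}$, and its variance is at most $2q\gamma^2\le\sigma^2$. The tail condition holds because $2q\le\exp(-u^\beta)$. For $\beta=2$ we have $2qu^{2i}\le i!$, so

$$\mathbb Ee^{\lambda\epsilon}\le1+\sum_{i\ge1}\frac{i!\,(\lambda\sigma)^{2i}}{(2i)!}\le e^{\lambda^2\sigma^2/2}.$$

**Step 3: the queries.** Each block is processed in $m=1+\lfloor\log(n/2)/\log(1/q)\rfloor\le n$ stages. Let $S_1$ be the whole block. Stage $i$ queries the points of $S_i$ in increasing order, and $S_{i+1}$ consists of those whose label was $\gamma$. This takes at most $knm\le T$ rounds. Any remaining rounds are filled arbitrarily.

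The marked point always belongs to $S_i$, and is uniform on $S_i$ given the history before stage $i$. Since $|S_i|-1$ is binomial with parameters $n-1$ and $q^{i-1}$,

$$\mathbb P(\text{the marked point is last in }S_i)=\mathbb E\frac1{|S_i|}\le\frac1{nq^{i-1}}\le\frac12 .$$

**Step 4: the error.** Consider a query that is not the last of its stage, and let $p$ be the posterior probability that the queried point is marked. The next point of $S_i$ has the same label history, and hence the same posterior probability. So $p\le1/2$.

Any prediction then has conditional expected error at least $\gamma^2p(1-p)\ge\gamma^2p/2$. The expected sum of $p$ over these queries is the probability that the marked point is not last, which is at least $1/2$. Each stage therefore contributes at least $\gamma^2/4$, and

$$\mathbb E\,\mathrm{Est}(T)\ge\frac{km\gamma^2}4\gtrsim D+\frac{D\log T}{\log(1/q)}.$$

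For $\beta>0$ we have $\log(1/q)\lesssim_\beta x^{\beta/2}$. Moreover $x^{-\beta/2}D\log T=(\sigma^2H)^{\beta/2}(D\log T)^{1-\beta/2}\ge\sigma^2H$, which gives (a). For $\beta=0$ we have $\log(1/q)\lesssim\log(ex)$, which gives (b). □
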